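# The Sampling Complexity of Ancilla-Free Quantum Process Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many uses of a quantum channel are needed to estimate its Choi matrix to infidelity $\gamma$ when no ancilla is available and inputs and measurements may be chosen adaptively. For dimension $d=2^k$ and Kraus rank $r$, our upper and lower bounds agree up to logarithmic factors for all small $\gamma$ and all $r$ above an absolute constant. With an entangled ancilla the sampling complexity is $d^2r^2/\gamma$, while the known worst-case guarantee without one is $d^2r^2/\gamma^2$. We show that the optimal ancilla-free rate has transitions at $r=d^{1/2}$, $r=d^{2/3}$ and $r=d$. Up to rank $d^{2/3}$, the ancilla saves at most logarithmic factors whenever $\gamma\ge r/d^2$. From rank $d$ onwards it saves the full factor $1/\gamma$, and non-adaptive projected least squares is optimal among ancilla-free protocols. All upper bounds are attained by estimators computable in time polynomial in $d$ and $1/\gamma$.

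## 1 Introduction

Quantum process tomography (QPT) reconstructs an unknown channel from measurement data. In *direct* QPT one prepares states of the system and measures the outputs [2]. In *ancilla-assisted* QPT the input is entangled with a reference system, and the two are measured jointly [3]. The second method doubles the number of qubits, and its benefits have been discussed since it was proposed [4,5].

Surawy-Stepney, Kahn, Kueng and Guţă [1] compared the two methods using projected least squares (PLS). For a channel of Kraus rank $r$ in dimension $d$, they reach trace-norm error $\epsilon$ on the Choi matrix with $\tilde O(d^2r^2/\epsilon^2)$ uses. Their direct and ancilla-assisted bounds differ by at most a factor of two. In diamond norm, the optimal full-rank rate is also attained without an ancilla [6,7], and Chen and Oufkir [8] found the rank-dependent rate with one.

Fidelity is a more demanding figure of merit, because it is sensitive to Kraus operators of small weight, that is, to rare errors. Adaptive measurements improve the infidelity of state tomography from $N^{-1/2}$ to $N^{-1}$ [9,10]. Applied to the Choi matrix, they reach infidelity $\gamma$ with $\tilde O(d^2r^2/\gamma)$ uses, as shown by Afham, Sen and Tomamichel [11]. Xiao et al. [12] proved the $N^{-1}$ scaling and observed it experimentally. Both protocols need an ancilla. Without joint measurements, this scaling is known for special channels [13], or beyond a sample size that depends on the smallest non-zero Choi eigenvalue [11]. To our knowledge, the best published direct bound valid for all rank-$r$ channels is the $\tilde O(d^2r^2/\gamma^2)$ implied by [1].

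In this work we find the sampling complexity of direct QPT in fidelity (Theorem 1). It exceeds the ancilla-assisted one by a factor $1+\kappa$, up to logarithms, where

$$
\kappa=\begin{cases}
r^3/(d^3\gamma), & r\le d^{1/2},\\[2pt]
r/(d^2\gamma), & d^{1/2}\le r\le d^{2/3},\\[2pt]
\min\{r^3/d^2,\ r/(d\gamma)\}+r^4/(d^4\gamma), & d^{2/3}\le r\le d,\\[2pt]
1/\gamma, & r\ge d.
\end{cases}\tag{1}
$$

A Kraus operator of weight $\gamma$ is easy to detect through outcomes that the dominant Kraus operators never produce. With an ancilla, every matrix orthogonal to those operators provides such a *dark* outcome. Without one, only rank-one matrices do, and there may be none. This obstruction is familiar from reflexivity of operator spaces [14] and from approximately randomising channels [15].

Our main structural result is that, for every channel, the obstruction can be confined to a block with $\tilde O(r)$ input and $\tilde O(r)$ output dimensions, and that direct experiments can find this block. The terms in (1) are the costs of finding the block, estimating it, and estimating its coherence with the rest of the channel. We show that each cost is unavoidable.

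**Roadmap.** Section 2 fixes the model. Section 3 describes the experiments and estimators, and Section 4 derives the sampling complexities. Appendices A and B analyse the estimators. Appendix C proves the lower bounds.

## 2 Background

Let $d=2^k$, and regard $M(\mathbb C^d)$ as a Hilbert space with $\langle K|L\rangle=\operatorname{Tr}K^*L$. A channel $\mathcal C$ with Kraus operators $K_1,\dots,K_r$ has Choi matrix $\Phi=J/d$, where $J=\sum_j|K_j\rangle\langle K_j|$. For vectors $g,h$,

$$h^*\,\mathcal C(gg^*)\,h=\langle hg^*|J|hg^*\rangle.\tag{2}$$

We write $P_A$ for the projection onto a subspace $A$, and $\Pi_{A,B}$ for the projection $K\mapsto P_BKP_A$. The standard complex Gaussian measure is $\mu$, and $\|\cdot\|_p$ is the Schatten norm. The letters $c,C$ denote positive absolute constants. Tildes hide powers of $\log(d/\gamma)$.

In each round of a *direct protocol*, the experimenter prepares a state on $\mathbb C^d$, applies $\mathcal C$ once, and measures the output. Both choices may depend on earlier outcomes. An *ancilla-assisted protocol* may also use a fresh ancilla in each round.

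Let $F(\Phi,\hat\Phi)=\|\Phi^{1/2}\hat\Phi^{1/2}\|_1^2$. We define $N_{\rm dir}(d,r,\gamma)$ as the least number of rounds in which a direct protocol can return a Choi matrix with $1-F\le\gamma$, with probability at least $2/3$, for every channel of rank at most $r$. The quantity $N_{\rm anc}\le N_{\rm dir}$ is defined in the same way.

We work with the Bures metric on positive semidefinite matrices. If $V,V'$ have $s$ columns, then

$$\beta(VV^*,V'V'^*)=\min_{O\in U(s)}\|V-V'O\|_2 .$$

For states, $1-F\le\beta^2\le2(1-F)$. We use three standard inequalities, in which $P$ is a projection:

$$
\begin{gathered}
\beta(YXY^*,YX'Y^*)\le\|Y\|_\infty\,\beta(X,X'),\\
\beta^2(X,X')\le\|X-X'\|_1,\qquad \beta^2(X,PXP)\le\operatorname{Tr}(I-P)X .
\end{gathered}\tag{3}
$$

It suffices to find some $X\succeq0$ close to $\Phi$. Indeed, stack the Kraus operators of $dX$ into one matrix and replace it by its polar factor, which is the nearest isometry. This gives a channel and at most doubles the Bures error. It is the fidelity projection of [11].

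We say that a subspace $W\subseteq M(\mathbb C^d)$ *captures* $\Phi$ if $\operatorname{Tr}(I-P_W)\Phi\le\gamma$.

## 3 Proposed experimental procedures and estimators

Our protocols first find a small subspace that captures $\Phi$, and then run least squares on it.

### 3.1 Least squares on a subspace

Fix a non-zero $d\times d$ matrix $S$, put $\sigma=\|S\|_2^2$, and fix a contraction $M$. Draw $g$ with density $|Sg|^2/\sigma$ relative to $\mu$, and prepare $Sg/|Sg|$. Measure the POVM $M^*hh^*M\,\mu(dh)$, completed by $I-M^*M$. Record $(g,h)$ unless the completing outcome occurs.

For a subspace $W$ of dimension $n$, the estimator after $N$ rounds is

$$\hat J_{LS}=\frac\sigma N\sum_{\text{records}}P_WZ_{g,h}P_W,\qquad Z_{g,h}:K\mapsto(hh^*-I)K(gg^*-I).$$

For $S=M=I$ this is a Gaussian version of the direct estimator of [1], compressed to $W$.

**Proposition 1.** *Let $J'=\sum_j|MK_jS\rangle\langle MK_jS|$ and $\tau=\operatorname{Tr}J'\le\sigma$. Up to powers of $\log(dN)$,*

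$$\mathbb E\|\hat J_{LS}-P_WJ'P_W\|_\infty\lesssim\sqrt{n\sigma\tau/N}+n\sigma/N.\tag{4}$$

*If $W$ captures $\Phi$, then $\tilde O(n\min\{n,r\}^2/\gamma^2)$ uses give an estimate with squared Bures error $O(\gamma)$, with probability $0.9$.*

When $n^2\ll d$, a single input vector almost separates the elements of $W$. A data-dependent filter $M$ then reduces the variance.

**Proposition 2.** *If $W$ captures $\Phi$, then $\tilde O\big(d^2/\gamma+n^5/(d\gamma^2)\big)$ uses give an estimate with squared Bures error $O(\gamma)$, with probability $0.9$.*

Both propositions are proved in Appendix A.

### 3.2 Dark-count experiments

Let $U$ be drawn from a unitary 2-design on a space $\mathcal X$, and let $v_1,\dots,v_w$ be its first $w$ columns. For each $U$ we keep a projection $Q_U$ on a second space $\mathcal Y$, initially the identity. There are two versions of the experiment.

* **Forward.** Here $\mathcal X=\mathcal Y=\mathbb C^d$ and $w=1$. Prepare $v_1$ and measure $Q_Uhh^*Q_U\,\mu(dh)$.
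* **Backward.** Here $\mathcal X$ is an output subspace $B$ and $\mathcal Y$ is an input subspace $A$. Draw $h\in A$ with density $|Q_Uh|^2/\dim A$ relative to $\mu$, skipping the round with the remaining probability. Prepare $Q_Uh/|Q_Uh|$ and measure $v_1v_1^*,\dots,v_wv_w^*$.

Each measurement is completed by one extra outcome, and every other outcome is called a *click*. After a batch of rounds we fit a model to the clicks. For each $i\le w$ we remove from the range of $Q_U$ the $r$ directions predicted to cause the most clicks. This halves the expected click rate until it reaches the target level.

The result is summarised by an operator $\Lambda\succeq0$ on $M(\mathbb C^d)$. We call a data-dependent $\Lambda\succeq0$ *dark* if $\mathbb E\operatorname{Tr}\Lambda\Phi\le3\gamma$.

**Proposition 3.** *Let $s=r\lceil\log_2(1/\gamma)\rceil$ and $\theta\in(0,1)$, and write $a=\dim A$, $b=\dim B$. In each case below, a direct protocol produces a dark $\Lambda$, and $T$ denotes a Hermitian operator with $\|T\|_2^2\le s$.*

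*(a) With $\tilde O(d^2r^2/\gamma)$ uses one finds $B$ with $b\le s/\theta$ and*
$$\Lambda\succeq I-\Pi_{\mathbb C^d,B}-\theta I-T.$$

*(b) Given $A,B$ and $1\le w\le b$, with $\tilde O\big(1+a^2b^2r^2/(wd\gamma)\big)$ uses one finds $A'\subseteq A$ with $\dim A'\le sw/\theta$ and*
$$\Lambda\succeq\Pi_{A,B}-\Pi_{A',B}-\theta I-T.$$

*(c) Given $A,B$, with $\tilde O\big(1+a^3br^2/(d\gamma)^2\big)$ uses one obtains $\Lambda=\Pi_{A,B}-T$.*

The proof is in Appendix B.

### 3.3 Locating the Kraus operators

The inequalities of Proposition 3 telescope when they are added.

**Proposition 4.** *With probability $0.9$, a direct protocol finds a subspace capturing $\Phi$*

*(i) of dimension $\tilde O(dr)$, with $\tilde O(d^2r^2/\gamma)$ uses;*

*(ii) of dimension $\tilde O(r)$, with $\tilde O\big(d^2r^2/\gamma+r^5/\gamma+r^6/(d\gamma)^2\big)$ uses.*

*Proof.* Suppose that $\Lambda\succeq0$ and $\Lambda\succeq\frac34I-\Pi-T$ for a projection $\Pi$. Let $W$ be spanned by the eigenvectors of $\Lambda$ with eigenvalue at most $1/2$. The operator $T$ has at most $64\|T\|_2^2$ eigenvalues above $1/8$. The min-max principle therefore gives

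$$\dim W\le\operatorname{rank}\Pi+64\|T\|_2^2,\qquad I-P_W\preceq2\Lambda.\tag{5}$$

For (i), apply (5) to Proposition 3(a) with $\theta=1/4$.

For (ii), take $\theta=1/(4k+4)$ and apply (a) to obtain $B$. We may assume $b\ge1$. Start from $A=\mathbb C^d$. While $a\ge2s/\theta$, apply (b) with $w=\min\{b,\lfloor\theta a/(2s)\rfloor\}$ and replace $A$ by $A'$. Each step at least halves $a$, so there are at most $k$ steps. Up to logarithms, each costs

$$1+\frac{a^2br^2}{d\gamma}+\frac{s\,ab^2r^2}{\theta d\gamma}=\tilde O\Big(\frac{d^2r^2+r^5}{\gamma}\Big).$$

Now $a,b=\tilde O(r)$, so a final application of (c) costs $\tilde O(1+r^6/(d\gamma)^2)$. The sum $\Lambda$ of all the dark operators satisfies $\Lambda\succeq\frac34I-T$ with $\|T\|_2\le(k+2)\sqrt s$. Thus (5) applies with $\Pi=0$.

In both cases $\mathbb E\operatorname{Tr}(I-P_W)\Phi\le6(k+2)\gamma$. Run the protocol with $\gamma/(60(k+2))$ in place of $\gamma$ and use Markov's inequality. ∎

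## 4 Error bounds and sampling complexities

**Theorem 1.** *There are absolute constants $r_0,\gamma_0>0$ such that, for $r_0\le r\le d^2$ and $0<\gamma\le\gamma_0$,*

$$N_{\rm anc}=\tilde\Theta\Big(\frac{d^2r^2}\gamma\Big),\qquad N_{\rm dir}=\tilde\Theta\Big(\frac{d^2r^2}\gamma\,(1+\kappa)\Big),$$

*with $\kappa$ given by (1). The upper bounds hold for all $r\ge1$.*

The lower bounds are collected in the next statement, proved in Appendix C.

**Theorem 2.** *Let $r_0\le r\le d^2$ and $\gamma\le\gamma_0$. Then*

*(a) $N_{\rm anc}\ge c\,d^2r^2/\gamma$;*

*(b) $N_{\rm dir}\ge c\min\{r,d\}^4r^2/(d\gamma)^2$;*

*(c) $N_{\rm dir}\ge c\min\{r^5/\gamma,\ dr^3/\gamma^2\}$ if $d^{2/3}\le r\le d$;*

*(d) $N_{\rm dir}=\tilde\Omega\big(\min\{r^3,\ r^5/d\}/\gamma^2\big)$ if $r\le d$.*

*Proof of Theorem 1.* A rank-$r$ state in dimension $D$ can be learned to infidelity $\gamma$ from $\tilde O(Dr^2/\gamma)$ adaptive single-copy measurements [10, Theorem 6.1]. Taking $D=d^2$ bounds $N_{\rm anc}$, as in [11].

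For $N_{\rm dir}$, apply Proposition 1 or 2 to the whole space or to the subspaces of Proposition 4. After rescaling $\gamma$ by a constant, we obtain three upper bounds, up to logarithms:

$$
\frac{d^2r^2}{\gamma^2},\qquad
\frac{d^2r^2}\gamma+\frac{dr^3}{\gamma^2},\qquad
\frac{d^2r^2+r^5}\gamma+\frac{r^6}{d^2\gamma^2}+\frac{\min\{r^3,r^5/d\}}{\gamma^2}.
$$

For $r\ge d$, the first matches Theorem 2(b).

For $r\le d^{2/3}$ we have $r^5\le d^2r^2$ and $r^6/d^2\le\min\{r^3,r^5/d\}$. The third bound then matches (a) and (d).

For $d^{2/3}\le r\le d$ we have $r^3\le r^6/d^2\le dr^3$. The smaller of the last two bounds is then of order

$$\frac{d^2r^2}\gamma+\min\Big\{\frac{r^5}\gamma,\frac{dr^3}{\gamma^2}\Big\}+\frac{r^6}{d^2\gamma^2},$$

which matches (a), (b) and (c). ∎

For a channel of bounded rank, direct QPT thus matches ancilla-assisted QPT down to infidelity of order $d^{-3}$, with no assumption on the Choi spectrum. For unrestricted channels the two complexities are $d^6/\gamma^2$ and $d^6/\gamma$. In that case adaptivity improves the direct PLS estimator of [1] by at most logarithmic factors.

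The protocols use $O(\log d\,\log(d/\gamma))$ adaptive batches. We may enlarge $B$ so that its dimension is a power of two, and then use unitary 2-designs of polynomial size [16]. All the estimators then require $\mathrm{poly}(d,1/\gamma)$ arithmetic operations and diagonalisations.

## 5 Conclusions and outlook

We have determined the value of an ancilla for process tomography in fidelity, as a function of dimension, rank and accuracy. At low rank, adaptively chosen inputs and measurements replace the ancilla over a wide range of accuracies. At rank $d$ and above they cannot.

We have not optimised the logarithmic factors or $r_0$. Some restriction on $r$ is needed in the lower bounds, since for unitary channels the trace-norm bound of [1] already gives $\tilde O(d^2/\gamma)$. Our protocols use general operations on the $k$ system qubits and apply the channel once per round. The corresponding question for the fidelity minimised over all inputs is not addressed here.

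# Appendix

We use two standard tools throughout.

* *Hypercontractivity* [17]: a Gaussian polynomial of degree $e$ satisfies $\|f\|_{L^p}\le(p-1)^{e/2}\|f\|_{L^2}$ for $p\ge2$.
* *Nets* [19]: the unit sphere of $\mathbb C^n$ has a $1/4$-net of size $9^{2n}$. The norm of a Hermitian form is at most twice its largest absolute value on the net.

## A Bounds for the least-squares estimators

### A.1 Proof of Proposition 1

By (2), the pair $(g,h)$ is recorded with density $q/\sigma$ relative to $\mu\otimes\mu$, where $q=\langle hg^*|J'|hg^*\rangle$. Let $\Xi=\sigma P_WZ_{g,h}P_W$, with $\Xi=0$ if nothing is recorded. The identity $\int(hh^*-I)\,h^*Xh\,d\mu=X$, applied to both $h$ and $g$, gives $\mathbb E\,\Xi=P_WJ'P_W$.

The matrix entries of $Z_{g,h}$ are orthonormal in $L^2(\mu\otimes\mu)$. For unit vectors $u,v$, the quartic polynomial $\langle u|Z_{g,h}|v\rangle$ therefore has $L^2$ norm one. Hypercontractivity also gives $\|q\|_{L^2}\le9\tau$. By Cauchy–Schwarz,

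$$\mathbb E|\langle u|\Xi|v\rangle|^p\le9\,\sigma^{p-1}\tau\,(2p)^{2p}\qquad(p\ge2).$$

Summing over a basis of $W$ gives $\|\mathbb E\,\Xi^2\|_\infty\le Cn\sigma\tau$ and $(\mathbb E\|\Xi\|_2^p)^{1/p}\le Cn\sigma p^2$. With $p=2+\log N$, the maximum of $\|\Xi\|_\infty$ over $N$ rounds has $L^2$ norm at most $Cn\sigma\log^2(2N)$.

For independent centred Hermitian $n\times n$ matrices $S_i$, Theorem I of [18] gives

$$\mathbb E\Big\|\sum_i S_i\Big\|_\infty\le C\Big(\log(2n)\Big\|\sum_i\mathbb ES_i^2\Big\|_\infty\Big)^{1/2}+C\log(2n)\Big(\mathbb E\max_i\|S_i\|_\infty^2\Big)^{1/2}.$$

This proves (4).

Now let $X\succeq0$ have rank at most $r'$, and let $\|\hat X-X\|_\infty\le\eta$. Form $\hat X_{r'}$ by keeping the $r'$ largest positive eigenvalues of $\hat X$. By Weyl's inequality the discarded eigenvalues have modulus at most $\eta$. Hence

$$\|\hat X_{r'}-X\|_1\le2r'\|\hat X_{r'}-X\|_\infty\le4r'\eta.\tag{6}$$

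Take $S=M=I$, $X=P_W\Phi P_W$ and $r'=\min\{n,r\}$. The second claim follows from (3), (4), (6) and Markov's inequality. ∎

### A.2 Proof of Proposition 2

**Lemma 1.** *Let $X,R\succeq0$ and $0\le\eta\le1$. If $\pm(\hat X-X)\preceq\eta X+R$, then the positive part $\hat X_+$ satisfies*

$$\beta(\hat X_+,X)\le\eta\sqrt{\operatorname{Tr}X}+2\sqrt{2\operatorname{Tr}R}.$$

*Proof.* Write $\hat X+R=(1-\eta)X+D$, where $0\preceq D\preceq2\eta X+2R$. Then $D=VV^*$ with $V=\sqrt{2\eta X}\,\Gamma_1+\sqrt{2R}\,\Gamma_2$ for some contractions $\Gamma_1,\Gamma_2$. Dropping the second term of $V$ shows that $\hat X+R$ is within Bures distance $\sqrt{2\operatorname{Tr}R}$ of $X^{1/2}(I+E)X^{1/2}$, where $E=\eta(2\Gamma_1\Gamma_1^*-I)$.

The latter matrix is within $\eta\sqrt{\operatorname{Tr}X}$ of $X$, because $\|(I+E)^{1/2}-I\|_\infty\le\eta$. Finally, $\hat X\succeq-R$ implies $\|\hat X_+-(\hat X+R)\|_1\le2\operatorname{Tr}R$. ∎

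*Reduction to one generic input.* Put $a=C_1n^2$ for a large integer constant $C_1$. If $a\ge d$, Proposition 1 already gives the claim, so assume $a<d$.

Let $E_1,\dots,E_n$ be an orthonormal basis of $W$. Let $A$ be spanned by the $a$ leading eigenvectors of $\sum_iE_i^*E_i$, which has trace $n$, and put $Q=I-P_A$. Every unit $K\in W$ satisfies $K^*K\preceq\sum_iE_i^*E_i$, so $\|KQ\|_\infty^2\le1/(C_1n)$.

Draw a standard Gaussian vector $g\in A^\perp$. For fixed unit $K\in W$, Bernstein's inequality shows that $|Kg|^2$ differs from $\|KQ\|_2^2$ by more than $1/4$ with probability at most $2e^{-cC_1n}$. Fix a unit vector $e\in A^\perp$ and put $S=P_A+ge^*$. By a net argument, with probability $0.99$,

$$\|KS\|_2^2=\|KP_A\|_2^2+|Kg|^2\ge\tfrac12\|K\|_2^2\qquad\text{for all }K\in W.$$

Let $L_j$ be the component of $K_j$ orthogonal to $W$. Since $\mathbb E\|L_jS\|_2^2=\|L_j\|_2^2$, with probability $0.98$ we also have $\sum_j\|L_jS\|_2^2\le100\gamma d$ and $|g|^2\le100d$. We condition on these events.

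Let $P_0$ and $P_1$ project onto the orthogonal spaces $\{KP_A:K\in W\}$ and $\{Kge^*:K\in W\}$. Put $P=P_0+P_1$ and

$$X=\frac1d\sum_jP|K_jS\rangle\langle K_jS|P,\qquad X_{il}=P_iXP_l.$$

Let $Y$ be the pseudo-inverse of the map $K\mapsto KS$ on $W$, so that $\|Y\|_\infty\le\sqrt2$. Then $YP(K_jS)-K_j=YP(L_jS)-L_j$, and hence $\beta^2(YXY^*,\Phi)=O(\gamma)$. By (3), it remains to estimate $X$ with squared Bures error $O(\gamma)$.

*Estimation of $X$.* Put $\ell=a/d$ and $\lambda=\ell/n$. Then $\operatorname{Tr}X_{00}\le\ell$ and $\operatorname{Tr}X\le101$. We use two batches of $N\ge d^2$ rounds. Below, $\delta=\tilde O(\sqrt{n/N})$ is chosen so that each application of (4) succeeds with probability $0.99$.

In the first batch use the input matrix $\ell^{-1/2}P_A+ge^*$ and no filter. Its squared norm is at most $101d$. After rescaling, we obtain $X_{00}$ and $X_{01}$ with operator-norm error at most $\sqrt\ell\,\delta$. We also obtain a preliminary estimate $X'$ of $X_{11}$ with error $\delta$.

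Since $n/\lambda^2\le d^2$, taking $N\ge d^2$ times a large enough logarithmic factor ensures $\delta\le\lambda$. Then $\Sigma=X'+2\lambda P_1$ satisfies

$$X_{11}+\lambda P_1\preceq\Sigma\preceq X_{11}+3\lambda P_1.$$

Identify the range of $P_1$ with the output subspace $\{Kg:K\in W\}$. In the second batch use the input matrix $ge^*$ and the contraction $M=(\lambda\Sigma^{-1})^{1/2}$, extended by zero. We have $\operatorname{Tr}MX_{11}M\le n\lambda=\ell$ and $n/N\le\ell$. Thus (4) estimates $MX_{11}M$ with error $\sqrt\ell\,\delta$. Inverting the filter gives $\pm(\hat X_{11}-X_{11})\preceq\eta\Sigma$, where

$$\eta=\sqrt\ell\,\delta/\lambda=\tilde O\big(\sqrt{n^3/(\ell N)}\big).$$

Assemble the blocks into $\hat X$. Since $X_{11}\preceq2X+2X_{00}$,

$$\pm(\hat X-X)\preceq\eta(X_{11}+5\lambda P)\preceq2\eta X+\eta(2X_{00}+5\lambda P).$$

The last term has trace at most $12\eta\ell$. For $\eta\le1/2$, Lemma 1 gives $\beta^2(\hat X_+,X)\le C(\eta^2+\eta\ell)$. This is $O(\gamma)$ for

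$$N=\tilde O\Big(d^2+\frac{n^3}{\ell\gamma}+\frac{n^3\ell}{\gamma^2}\Big)=\tilde O\Big(\frac{d^2}\gamma+\frac{n^5}{d\gamma^2}\Big).\qquad∎$$

## B Proof of Proposition 3

### B.1 Fitting the clicks

The measurement defined by the clicks can be badly conditioned, so we fit its outcome distribution without inverting it. We use the Q-Soft-Bayes algorithm of Lin, Hsu and Li [20], and include its short analysis.

**Lemma 2.** *Let $p_\rho$ be the outcome distribution of a rank-one POVM on a state $\rho$ in dimension $n$. From $m$ independent outcomes one can compute a state $\hat\rho$ with*

$$\mathbb E\,\mathrm{KL}(p_\rho\|p_{\hat\rho})\le2\sqrt{n\log n/m}+n\log n/m.$$

*Proof.* Assume $n\ge2$ and put $\eta=\sqrt{\log n/(nm)}$. Let the unit vector $u_t$ span the $t$-th observed POVM element. Starting from $H_1=0$, define

$$\rho_t=\frac{e^{H_t}}{\operatorname{Tr}e^{H_t}},\quad x_t=\frac1{u_t^*\rho_tu_t},\quad\alpha_t=\log(1+\eta x_t),\quad H_{t+1}=H_t+\alpha_tu_tu_t^*.$$

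The Golden–Thompson inequality gives $\operatorname{Tr}e^{H_{t+1}}\le(1+\eta)\operatorname{Tr}e^{H_t}$. Hence $\sum_t\alpha_tu_tu_t^*\preceq(\log n+\eta m)I$.

Put $p_t=u_t^*\rho u_t$. Since $\eta x_t\le\alpha_te^{\alpha_t}$ and $\log y\le y-1$,

$$\sum_t\log(p_tx_t)\le\sum_t\Big(\frac{p_t\alpha_t}\eta-1+\alpha_t\Big)\le\frac{\log n}\eta+n(\log n+\eta m).$$

The $t$-th term on the left has mean $\mathbb E\,\mathrm{KL}(p_\rho\|p_{\rho_t})$. Take $\hat\rho=m^{-1}\sum_t\rho_t$ and use convexity. ∎

### B.2 Halving the click rate

We treat both experiments together. In the forward one, put $L_j=K_j$, $a=b=d$ and $\chi=d$. In the backward one, put $L_j=P_AK_j^*P_B$ and $\chi=ab/w$. In each case $L_j$ maps $\mathcal X$ to $\mathcal Y$. Let $x=\dim\mathcal X$, and define

$$J_L=\sum_j|L_j\rangle\langle L_j|,\qquad\mathcal L(v)=\sum_jL_jvv^*L_j^*,\qquad z=\sqrt x\,Q_Uh\,v_i^*.$$

As reference measure, take $U$ from the design, $i$ uniform in $\{1,\dots,w\}$ and $h$ Gaussian. By (2), the click $(U,i,h)$ has density $\langle z|J_L|z\rangle/\chi$. Let $\Lambda$ be the reference average of $|z\rangle\langle z|$. Explicitly,

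$$\Lambda:L\mapsto\mathbb E_U[Q_ULR_U],\qquad R_U=\frac xw\sum_{i\le w}v_iv_i^*.\tag{7}$$

The click probability is $\ell/\chi$, where

$$\ell=\operatorname{Tr}\Lambda J_L=x\,\mathbb E_{U,i}\operatorname{Tr}Q_U\mathcal L(v_i).$$

Initially $\ell\le d$.

The vectors $\Lambda^{-1/2}z$ form a known rank-one POVM on the support of $\Lambda$, which has dimension at most $ab$. If $\ell>0$, the clicks are outcomes of this POVM on the state $\Lambda^{1/2}J_L\Lambda^{1/2}/\ell$. Apply Lemma 2 to $m=\lceil Cabr^2\log d\rceil$ clicks, and put $\hat J=\Lambda^{-1/2}\hat\rho\Lambda^{-1/2}$. Define $\hat{\mathcal L}(v)\succeq0$ by $h^*\hat{\mathcal L}(v)h=\langle hv^*|\hat J|hv^*\rangle$, and set

$$X_{U,i}=Q_U\mathcal L(v_i)Q_U/\ell,\qquad\hat X_{U,i}=Q_U\hat{\mathcal L}(v_i)Q_U,\qquad D_{U,i}=\hat X_{U,i}-X_{U,i}.$$

The $L^1$ distance between the true and fitted click distributions is $x\,\mathbb E_{U,i,h}|h^*D_{U,i}h|$. For Hermitian $D$ we have $\mathbb E_h|h^*Dh|^2\ge\|D\|_2^2$. Hypercontractivity and Hölder's inequality then give $\mathbb E_h|h^*Dh|\ge\|D\|_2/9$. By Pinsker's inequality and the choice of $m$,

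$$x\,\mathbb E\|D_{U,i}\|_2\le\frac1{12\sqrt r},$$

where the expectation now includes the data.

Let $P_{U,i}$ be the support projection of the best rank-$r$ approximation to $\hat X_{U,i}$. Since $X_{U,i}$ has rank at most $r$, this approximation is within $2\|D_{U,i}\|_2$ of $X_{U,i}$ in Frobenius norm. Therefore

$$\operatorname{Tr}(I-P_{U,i})X_{U,i}\le2\sqrt{2r}\,\|D_{U,i}\|_2.$$

Replace $Q_U$ by the projection onto the intersection of its range with the kernels of $P_{U,1},\dots,P_{U,w}$. Its corank grows by at most $rw$. The new value $\ell'$ satisfies $\ell'\le\ell$ always, and $\mathbb E\ell'\le\ell/4$.

Each batch consists of $\lceil8\chi m/(\gamma d)\rceil$ rounds. If it contains fewer than $m$ clicks, we leave $Q_U$ unchanged. When $\ell\ge\gamma d$, this has probability at most $1/4$ by Chebyshev's inequality. So in every case $\mathbb E\ell'\le\ell/2+\gamma d$.

After $\lceil\log_2(1/\gamma)\rceil$ batches, $\mathbb E\ell\le3\gamma d$ and every $Q_U$ has corank at most $sw$. The number of uses is $\tilde O(1+\chi abr^2/(\gamma d))$, as claimed in (a) and (b).

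### B.3 The structure of the dark operator

Let $P_U=I-Q_U$ and $\bar P=\mathbb E_UP_U$. Since $\mathbb E_UR_U=I$, equation (7) reads

$$\Lambda L=L-\bar PL-TL,\qquad TL=\mathbb E_U\big[P_UL(R_U-I)\big].$$

We show that $\|T\|_2^2\le s$, however $P_U$ depends on $U$. If $x=1$ then $T=0$. Otherwise, the 2-design property gives, for every matrix $O$,

$$\mathbb E_U|\operatorname{Tr}O(R_U-I)|^2\le\frac{x(x-w)}{w(x^2-1)}\|O\|_2^2\le\frac{\|O\|_2^2}w.$$

By duality, $\|\mathbb E_U[f(U)(R_U-I)]\|_2^2\le\mathbb E_U|f|^2/w$ for every scalar function $f$. Summing this over the entries of $P_U$ gives

$$\|T\|_2^2\le\mathbb E_U\|P_U\|_2^2/w\le s.$$

Let $\mathcal Y'$ be spanned by the eigenvectors of $\bar P$ with eigenvalue above $\theta$. Then $\dim\mathcal Y'\le sw/\theta$ and $\bar P\preceq P_{\mathcal Y'}+\theta I$.

In the forward experiment this proves (a), with $B=\mathcal Y'$. In the backward one, transport $\Lambda$ and $T$ by $L\mapsto L^*$ and extend them by zero outside the range of $\Pi_{A,B}$. This proves (b), with $A'=\mathcal Y'$. In both cases $\operatorname{Tr}\Lambda\Phi=\ell/d$, so $\Lambda$ is dark.

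### B.4 The remaining block

We prove (c). Since $\operatorname{Tr}\Pi_{A,B}J\le a$, we can take $T=0$ if $a\le\gamma d$.

Otherwise apply (4) with $S=P_A$, $M=I$ and $W$ the range of $\Pi_{A,B}$. Then $\sigma=\tau=a$ and $n=ab$. With $\tilde O(ab\,(ar/(\gamma d))^2)$ uses, the expected operator-norm error is at most $\gamma d/(2r)$. Let $T$ be the support projection of the rank-$r$ truncation of the estimate. By (6), $\mathbb E\operatorname{Tr}(\Pi_{A,B}-T)J\le2\gamma d$. ∎

## C Proof of Theorem 2

### C.1 An information inequality

We may assume that inputs are pure and POVMs have rank one. We write sums over outcomes, with continuous outcomes treated in the same way.

Haar measure on $U(n)$, with the Frobenius metric, satisfies the log-Sobolev inequality $\operatorname{Ent}(f^2)\le(C/n)\,\mathbb E|\nabla f|^2$. Consequently, a 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$ [21, Theorems 5.16 and 5.17]. The following use of this inequality together with Fisher information is as in [8,22,23].

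**Lemma 3.** *Let $\Phi_U$, $U\in U(n)$, be the Choi matrices of channels whose Kraus operators are affine in $U$. Suppose that:*

*(i) the outcome probabilities $q$ of every allowed single round satisfy $\sum|\nabla q|^2/q\le\mathcal I$ at every $U$;*

*(ii) for some $\alpha\ge3$ and every $U'$, the set $\{U:\beta^2(\Phi_U,\Phi_{U'})\le8\gamma\}$ has Haar measure at most $e^{-\alpha}$.*

*Then infidelity $\gamma$ with probability $2/3$ requires $N\ge cn\alpha/\mathcal I$.*

*Proof.* Let $U$ be Haar distributed. The scores of successive rounds are martingale differences, so the Fisher information of the transcript has trace at most $N\mathcal I$. Apply the log-Sobolev inequality to the square root of the likelihood and sum over transcripts. This bounds the mutual information between $U$ and the transcript by $CN\mathcal I/n$.

By (ii) and the triangle inequality, any fixed estimate succeeds on a set of measure at most $e^{-\alpha}$. Fano's inequality then bounds the mutual information from below by $\frac23\alpha-\log2\ge\alpha/3$. ∎

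We will construct Kraus operators with range in the first $d/2$ coordinates, such that $\Gamma=\sum K^*K\preceq I$ does not depend on $U$. To complete the channel, we add two fixed operators. They place the two halves of the rows of $\sqrt{I-\Gamma}$ in the last $d/2$ coordinates. These operators are orthogonal to all the others, and they only add a non-negative constant to each $q$.

### C.2 Backgrounds with few dark outcomes

**Lemma 4.** *There is a constant $C_0\ge4$ with the following property. If $C_0b\le t$, $C_0a\le bt$ and $C_0t\le ab$, then there are two families $(G_i)_{i\le t}$ and $(H_i)_{i\le t}$ of $b\times a$ matrices such that:*

*(i) $\sum_iG_i^*G_i\preceq2I$;*

*(ii) for every unit $\psi$, the matrix $\sum_iG_i\psi\psi^*G_i^*$ has fewer than $C_0a/t$ eigenvalues below $1/(2b)$, and fewer than $C_0a/t$ above $2/b$;*

*(iii) the $H_i$ also satisfy (i) and (ii), and the Gram matrix of all $2t$ matrices is at least $\frac a{2t}I$.*

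*Proof.* Take independent Gaussian entries of variance $1/(bt)$. For fixed unit $\psi$, the matrix $G_\psi=[G_1\psi,\dots,G_t\psi]$ is Gaussian. The largest deviation of its singular values from $b^{-1/2}$ has mean at most $Ct^{-1/2}$ [19]. Define

$$f=\max_P\big|\,\|PG_\psi\|_2-\sqrt{w/b}\,\big|,$$

where $P$ ranges over projections of rank $w$. Then $f$ is 1-Lipschitz in $G_\psi$, and $\mathbb Ef\le C\sqrt{w/t}$.

By Gaussian concentration, with probability $0.99$ we have $f\le C\sqrt{w/t}+C\sqrt{a/(bt)}$ on a whole $1/4$-net of vectors $\psi$. If $wt\ge C_0a$ and $C_0$ is large, this is at most $0.1\sqrt{w/b}$. For each $P$, the quantity $\|PG_\psi\|_2^2$ is a Hermitian form in $\psi$. It therefore lies within $0.42\,w/b$ of $w/b$ for all unit $\psi$.

Taking $w=b$ gives (i), and taking $w=\lceil C_0a/t\rceil\le b$ gives (ii). The Gram bound is the standard estimate for the smallest singular value of an $ab\times2t$ Gaussian matrix. All these events hold together with positive probability. ∎

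We call the eigenvectors in (ii) with eigenvalue below $1/(2b)$ *dark*. If $C_0a\le t$, there are no exceptional eigenvalues of either kind.

### C.3 Proof of (a), (b) and (c)

Fix input and output subspaces $A,B$ of dimensions $a\le d$ and $b\le d/2$. Suppose that

$$a\le bs,\qquad 1\le s\le c_0ab,\qquad s+t+2\le r,\qquad p:=200\gamma d/a\le\tfrac12,$$

where $c_0$ is a small constant. Cut the first $a$ columns of $U\in U(bs)$ into blocks $L_1,\dots,L_s:A\to B$. The Kraus operators are the $\sqrt p\,L_i$ and the $t$ operators $G_i/2$ from Lemma 4. We allow $t=0$, meaning that there is no background.

*Separation.* Let $Q$ project onto the operators $A\to B$ orthogonal to all $G_i$. Its rank is at least $ab/2$. Let $V_U$ have columns $Q|L_i\rangle$. By (3),

$$\beta^2(\Phi_U,\Phi_{U'})\ge\frac pd\min_{O\in U(s)}\|V_U-V_{U'}O\|_2^2.$$

For fixed $U'$ and $O$, the norm on the right is 1-Lipschitz in $U$. Its mean square is at least $\mathbb E\|V_U\|_2^2\ge a/2$, since $\mathbb EV_U=0$. So it is below $\sqrt a/2$ with probability at most $e^{-cabs}$.

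The group $U(s)$ has a $1/4$-net in operator norm of size $9^{2s^2}$, and $\|V_{U'}\|_2\le\sqrt a$. For $c_0$ small, the minimum is therefore at least $a/16$ outside a set of measure $e^{-c'abs}$. As $pa/(16d)>8\gamma$, Lemma 3(ii) holds with $\alpha=c'abs$.

*Information.* Every outcome has probability $q=\langle z|J|z\rangle$ for some matrix $z$. Even with an ancilla, $\sum|z\rangle\langle z|$ is right multiplication by a density matrix, so $\sum\|\Pi_{A,B}z\|_2^2\le b$. With $q_L=\sum_i|\langle z|L_i\rangle|^2$ we have

$$\frac{|\nabla q|^2}q\le4p\,\|\Pi_{A,B}z\|_2^2\,\frac{p\,q_L}q.\tag{8}$$

Since $pq_L\le q$, we may always take $\mathcal I=4pb$.

In a direct round $z=\phi\psi^*$, with $\psi$ a unit vector. Lemma 4(ii), applied to the component of $\psi$ in $A$, gives

$$\|\Pi_{A,B}z\|_2^2\le|P_{\rm dark}\phi|^2+8bq.$$

Let $\nu<C_0a/t$ be the largest possible rank of $P_{\rm dark}$. Summing (8) and using $\sum q_L\le1$ gives $\mathcal I=4p(\nu+8bp)$. Lemma 3 now yields

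$$N_{\rm anc}\ge\frac{c\,abs^2}p,\qquad N_{\rm dir}\ge\frac{c\,ab^2s^2}{p(\nu+bp)}.\tag{9}$$

*Choice of parameters.* Put $s=\lfloor c_1r\rfloor$ with $c_1$ small, and $u=\min\{r,d\}$, so that $r\le u^2$. For $r_0$ large, each choice below satisfies the dimension conditions.

(a) Take $a=b=d/2$ and $t=0$. The first bound in (9) is $cd^2r^2/\gamma$.

(b) Take $t=\lfloor u/4\rfloor$ and $a=b=\lfloor t/C_0\rfloor$. Then $\nu=0$, and the second bound is $cu^4r^2/(d\gamma)^2$. If the condition $p\le1/2$ fails, then $\gamma\ge cu/d$ and the claim follows from (a).

(c) Keep these values of $t$ and $b$, and take $a=d$. This is allowed because $d\le r^{3/2}$. Now $\nu\le Cd/r$ and $p=200\gamma$, so

$$N_{\rm dir}\ge\frac{c\,dr^4}{\gamma\,(d/r+r\gamma)}\ge c\min\Big\{\frac{r^5}\gamma,\frac{dr^3}{\gamma^2}\Big\}.\qquad∎$$

### C.4 Proof of (d)

The block used in (b) has no dark outcomes, but it occupies only a fraction of order $r/d$ of the input space. We couple it coherently to a chain of larger blocks, so that it conceals a perturbation on half of the input space.

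*Construction.* Put $s=\lfloor r/(8\log_2r)\rfloor$, $t=2s$ and $b=\lfloor t/C_0\rfloor$. Let $a_j=2^jb$ for $0\le j<m$, where $m$ is the largest integer with $a_{m-1}\le\min\{d/4,\,bt/C_0\}$. Then

$$1\le m\le\log_2r,\qquad a_{m-1}\ge c\min\{d,t^2\}.$$

Put $a_m=d/2$, and choose orthogonal input subspaces $A_0,\dots,A_m$ of these dimensions. For $j<m$, let $G_i^j,H_i^j$ be the families of Lemma 4 on $A_j$.

On $A_m$ take $s$ Gaussian $(d/4)\times(d/2)$ matrices with entries of variance $1/(td)$. Map them into the first quarter of the output to obtain $H_1^m,\dots,H_s^m$, and into the second quarter to obtain $H_{s+1}^m,\dots,H_t^m$. Since $s\le d$, we can fix a realisation with

$$\Big\|\sum_iv_iH_i^m\Big\|_\infty^2\le\frac{C|v|^2}t,\qquad\Big\|\sum_iv_iH_i^m\Big\|_2^2\ge\frac{cd\,|v|^2}t\qquad(v\in\mathbb C^t).\tag{10}$$

The first bound follows from a net over three unit spheres. The second is the smallest singular value estimate.

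For $U\in U(s)$ and $p\le1$, consider the operators

$$
\begin{aligned}
&G_i^j,\qquad H_i^j-\sqrt{a_j/a_{j+1}}\,H_i^{j+1}&&(j<m,\ i\le t),\\
&\sqrt p\,\Big(H_i^m+\sum_{l\le s}U_{il}H_{s+l}^m\Big)&&(i\le s).
\end{aligned}
$$

Their sum $\sum K^*K$ does not depend on $U$, because the two quarters are orthogonal. It is at most $CI$, by Lemma 4, (10) and the orthogonality of the $A_j$. Multiply all the operators by a small constant and complete the channel as in C.1. Its rank is at most $2tm+s+2\le r$.

*Separation.* Define $Y:M(\mathbb C^d)\to\mathbb C^t$ by $YG_i^j=0$ and $YH_i^j=\sqrt{a_j}\,e_i$, and let $Y$ vanish on the orthogonal complement of these matrices. The Gram bounds show that $Y$ has squared norm at most $Ct$ on each level. Hence $\|Y\|_\infty^2\le Cmt$.

The map $Y$ annihilates every Kraus operator that does not involve $U$. It sends the others to the columns of $c\sqrt{pd}\,\binom{I}{U^\top}$. By (3),

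$$\beta^2(\Phi_U,\Phi_{U'})\ge\frac{cp}{mt}\min_{O\in U(s)}\big(\|I-O\|_2^2+\|U^\top-U'^\top O\|_2^2\big)\ge\frac{cp}{2mt}\|U-U'\|_2^2.$$

Concentration of $\operatorname{Re}\operatorname{Tr}U'^*U$ gives $\|U-U'\|_2^2\ge s$ outside a set of measure $e^{-cs^2}$. So Lemma 3(ii) holds with $\alpha=cs^2$ if we set $p=Cm\gamma$. If this value exceeds one, then $1/\gamma<C\log r$ and (d) already follows from (a).

*Information.* Fix the input $\psi$. For an outcome $\phi$, put $x_j=(\phi^*H_i^j\psi)_{i\le t}$ and $\xi_j=x_j/\sqrt{a_j}$. Its probability satisfies

$$q\ge c\sum_{j<m}\Big(\sum_i|\phi^*G_i^j\psi|^2+a_j|\xi_j-\xi_{j+1}|^2\Big).\tag{11}$$

Write $x_m=(y,y')$ with $y,y'\in\mathbb C^s$. The part of $q$ that depends on $U$ is $cp\,|y+Uy'|^2$, so $|\nabla q|\le Cp|x_m|^2$.

For each $j<m$ we define a subspace $D_j\subseteq\mathbb C^t$ depending only on $\psi$. Let $\psi_j=P_{A_j}\psi$, and take $D_j=0$ if $\psi_j=0$. Otherwise consider the conjugate-linear map $\phi\mapsto x_j$, and let $D_j$ be the sum of two spaces:

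* the image of the dark eigenspace of the family $G^j$ at $\psi_j/|\psi_j|$;
* the span of the singular vectors in $\mathbb C^t$ whose squared singular value exceeds $2|\psi_j|^2/b$.

By Lemma 4, $D_0=0$, $\dim D_j<2C_0a_j/t$, and

$$\operatorname{dist}(x_j,D_j)^2\le4\sum_i|\phi^*G_i^j\psi|^2\le Cq.$$

The $a_j$ grow geometrically, so (11) also gives $|\xi_m-\xi_j|\le C\sqrt{q/a_j}$. Combining the two bounds,

$$\operatorname{dist}(x_m,D_j)^2\le Cdq/a_j.\tag{12}$$

Let $E_j=D_0+\dots+D_j$ for $j<m$, and let $E_m=\mathbb C^t$. For $1\le j\le m$ let $P_j$ project onto $E_j\ominus E_{j-1}$. Because $E_0=0$, these projections sum to the identity. By (12) and (10),

$$|P_jx_m|^2\le\frac{Cdq}{a_{j-1}},\qquad\sum_\phi|P_jx_m|^2\le\frac{C\operatorname{rank}P_j}t.$$

The rank of $P_j$ is at most $4C_0a_j/t$ for $j<m$, and at most $t$ for $j=m$. Therefore

$$\sum_\phi\frac{|x_m|^4}q\le m\sum_{j=1}^m\sum_\phi\frac{|P_jx_m|^4}q\le Cm\Big(\frac{md}{t^2}+\frac d{a_{m-1}}\Big)\le Cm^2\Big(1+\frac d{t^2}\Big).$$

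Lemma 3 applies with $n=s$, $\alpha=cs^2$ and $\mathcal I=Cp^2m^2(1+d/t^2)$. It gives

$$N_{\rm dir}\ge\frac{c\,s^3}{m^4\gamma^2\,(1+d/t^2)}=\tilde\Omega\Big(\frac{\min\{r^3,\ r^5/d\}}{\gamma^2}\Big).\qquad∎$$
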